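# Optimal Rates of Dual Extrapolation for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for sparse Generalized Linear Models (GLMs) need an accurate dual point to stop, to screen features and to choose working sets. Dual extrapolation builds one from the last $K+1$ iterates of coordinate descent. For the Lasso, these iterates eventually follow a linear recurrence, so finitely many of them determine the solution. For other losses the recurrence is only asymptotic, and the attainable accuracy was unknown. We determine it for analytic losses. The optimal rate is the $K$-th largest *product* of eigenvalues of the recurrence. A one-line change to dual extrapolation attains this rate, whereas the original scheme can stall at the square of the unextrapolated error. For sparse logistic regression, no function of the same iterates does better. If the whole trajectory is kept and $d$ coefficients move, the optimal error after $t$ epochs is $\exp(-(\Gamma+o(1))t^{1+1/d})$, with an explicit constant $\Gamma$.

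## 1 Introduction

Fast solvers for the Lasso (Tibshirani, 1996) and for sparse logistic regression combine cyclic coordinate descent (CD) with screening rules (Fercoq et al., 2015) or working sets (Johnson and Guestrin, 2015). Both devices depend on an estimate of the dual solution $\hat\theta$. Massias et al. (2018) obtained a good estimate for the Lasso by extrapolating past residuals. Massias et al. (2020) extended the idea to GLMs, by proving that the dual iterates form an asymptotic Vector AutoRegressive (VAR) sequence. Their analysis gives no rate for the extrapolated point when the loss is not quadratic, and it leaves open whether the same iterates could be used better.

Related results fall into three groups.

- *Optimization bounds.* Klopfenstein et al. (2020) give the local rate of plain CD. Scieur et al. (2016) analyze extrapolation with the nonlinearity treated as noise. Bertrand and Massias (2021) and Bertrand et al. (2022) prove accelerated rates for symmetrized CD on quadratic and piecewise quadratic problems.
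- *Sequence transformations.* For scalar fixed-point iterations, every order of acceleration is attainable (Overholt, 1965). For vectors, Sidi (1986) gives the rate of reduced rank extrapolation on sums of geometric sequences with linearly independent directions. A nonlinear iteration generally creates infinitely many such terms in a finite-dimensional space, and even the first two can be parallel.
- *Impossibility results.* Some broad classes of sequences admit no universal accelerator (Delahaye and Germain-Bonne, 1980). Limits on post-processing gradient descent are known for smooth convex functions (Luner and Grimmer, 2024; arXiv:2612.21818). These results do not apply to a fixed analytic loss, which cannot be modified locally.

We prove matching upper and lower bounds. Let $\mu_1\ge\mu_2\ge\cdots$ be the moduli of all products of eigenvalues of the VAR matrix on the active subspace. Plain CD has error of order $\mu_1^t$. We show that:

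- the existing scheme can have error of order $\mu_1^{2t}$, even when $\mu_K=\mu_1^K$ (Proposition 6);
- a kernel version has rate $\mu_K$, with no spectral gap or independence assumption, and converges superlinearly when the window grows (Theorems 9 and 10);
- for logistic regression, no rule that sees the last $K+1$ iterates can guarantee an error below order $t^{-2}\mu_K^t$ (Theorem 14);
- no rule that sees all iterates can guarantee an error below $C^{-t}\mu_1\cdots\mu_t$, with products taken over the moving coefficients (Theorem 15).

The lower bounds hold even if the rule knows the loss, the labels and the regularization parameter.

Section 2 sets up the problem and Section 3 treats a diagonal example. Section 4 contains the upper bounds and Section 5 the lower bounds.

**Notation.** We write $[d]=\{1,\dots,d\}$, $x_j$ for the $j$-th column of $X\in\mathbb R^{n\times p}$, and $e_j$ for the canonical vectors. For $\alpha\in\mathbb Z^d$, $w^\alpha=\prod_jw_j^{\alpha_j}$ and $|\alpha|=\sum_j|\alpha_j|$. Norms are Euclidean unless specified. Soft-thresholding is $\mathrm{ST}$, and $\ell(r)=\log(1+e^{-r})$ is the logistic loss. The letter $C$ denotes positive constants independent of the epoch. Arithmetic is exact.

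## 2 GLMs, extrapolation and products of eigenvalues

**Definition 1 (Sparse GLM).** Let $F(r)=\sum_if_i(r_i)$ and $\lambda>0$. The primal and dual solutions are
$$\hat\beta\in\arg\min_\beta F(X\beta)+\lambda\|\beta\|_1,\qquad \hat\theta=-\nabla F(X\hat\beta)/\lambda .$$
Residual rescaling maps $\beta$ to the dual feasible point
$$\vartheta(\beta)=-\nabla F(X\beta)/\max(\lambda,\|X^\top\nabla F(X\beta)\|_\infty).$$

**Assumption 2.** The $f_i$ are real analytic, with $0<f_i''\le1/\gamma$. The support $\mathcal S$ of $\hat\beta$ has size $S\ge1$, the matrix $X_{\mathcal S}$ has full column rank, and $|x_j^\top\hat\theta|<1$ for $j\notin\mathcal S$.

For logistic regression we absorb the labels into the rows of $X$, so that $f_i=\ell$ and $\gamma=4$. An epoch of CD performs, for $j=1,\dots,p$,
$$\beta_j\leftarrow\mathrm{ST}\Big(\beta_j-\tfrac{\gamma}{\|x_j\|^2}x_j^\top\nabla F(X\beta),\ \tfrac{\gamma\lambda}{\|x_j\|^2}\Big).$$
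The primal iterate after $t$ epochs is $\beta^{(t)}$, and the dual iterate is $X\beta^{(t)}$.

Under Assumption 2 the solution is unique and CD converges to it (Tseng and Yun, 2009). Moreover, $\operatorname{sign}\beta^{(t)}=\operatorname{sign}\hat\beta$ for large $t$ (Massias et al., 2020, Section 2). We therefore identify late iterates with their restrictions to $\mathcal S$. Their asymptotic VAR property has the following primal form.

**Proposition 3.** For large $t$, $\beta^{(t+1)}=\Phi(\beta^{(t)})$, where $\Phi$ is analytic and fixes $\hat\beta$. The eigenvalues of $J=D\Phi(\hat\beta)$ have moduli $\rho_1,\dots,\rho_S<1$.

*Proof.* Once the signs are fixed, thresholding subtracts a constant, so each update is analytic. Let $H=X_{\mathcal S}^\top\nabla^2F(X\hat\beta)X_{\mathcal S}\succ0$. The Jacobian of update $j$ is $\mathrm{Id}-(\gamma H_{jj}/\|x_j\|^2)\Pi_j$, where $\Pi_j$ is the $H$-orthogonal projection onto $\mathbb Re_j$. The scalar lies in $(0,1]$. So this matrix strictly decreases the $H$-norm of a vector $v$ unless $\Pi_jv=0$, in which case it fixes $v$. No nonzero vector is annihilated by all the $\Pi_j$, hence $\|J\|_H<1$. ∎

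**Definition 4 (Product spectrum).** For $\rho\in[0,1)^d$, let $1=\mu_0>\mu_1\ge\mu_2\ge\cdots$ be the nonincreasing rearrangement, with multiplicity, of $(\rho^\alpha)_{\alpha\in\mathbb N^d}$. Set
$$\Gamma(\rho)=\frac d{d+1}\Big(d!\prod_{j=1}^d\log\frac1{\rho_j}\Big)^{1/d}\in(0,\infty].$$

When all $\rho_j>0$, counting lattice points in a simplex gives
$$\log\frac1{\mu_i}\sim\frac{d+1}{d}\,\Gamma\, i^{1/d},\qquad \mu_1\cdots\mu_t=\exp\big(-(\Gamma+o(1))\,t^{1+1/d}\big).\tag{1}$$

**Definition 5 (Dual extrapolation; Massias et al., 2020).** Let $W=\{t-K+1,\dots,t\}$. Let $U$ have columns $u^{(k)}=X\beta^{(k)}-X\beta^{(k-1)}$, $k\in W$. Let $c$ minimize $c^\top U^\top Uc$ subject to $\mathbf 1^\top c=1$, and set
$$\theta^{(t)}_{\rm acc}=\vartheta\Big(\sum_{k\in W}c_k\beta^{(k)}\Big).$$

We identify $c$ with the polynomial $c(x)=\sum_{k\in W}c_kx^{k-(t-K+1)}$. It has degree less than $K$ and satisfies $c(1)=1$.

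## 3 A first example: diagonal logistic regression

For $\rho\in(0,1)$, let $b(\rho)=2/(1-\sqrt\rho)$. Consider logistic regression with $X=\operatorname{diag}(b_1,\dots,b_S)$, $b_j=b(\rho_j)$, $\lambda=1$ and $\beta^{(0)}=0$. In terms of $r_j=b_j\beta_j$, CD reads
$$r_j\leftarrow r_j-4\ell'(r_j)-4/b_j.\tag{2}$$
This increasing map has the fixed point $\hat r_j=\log(b_j-1)>0$, with multiplier $(1-2/b_j)^2=\rho_j$. The iterates increase to $\hat r_j$, and $u_j^{(k)}\sim s_j\rho_j^k$ for some $s_j>0$.

**Proposition 6.** Let $2\le K\le S$ and $\rho_1^K>\rho_2>\dots>\rho_S$. Then $\mu_K=\rho_1^K$, but $\|\theta_{\rm acc}^{(t)}-\hat\theta\|\ge\rho_1^{2t}/C$ for large $t$.

*Proof.* The linear form $c\mapsto(Uc)_j/(s_j\rho_j^{t-K+1})$ converges to $c\mapsto c(\rho_j)$. Evaluations at $1,\rho_1,\dots,\rho_{K-1}$ are independent, so some bounded admissible vector cancels the first $K-1$ rows of $U$. The minimizer thus satisfies $\|Uc\|=O(\rho_K^t)$. This forces it to converge to $c_\infty(x)=\prod_{j<K}(x-\rho_j)/(1-\rho_j)$.

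Inverting the increment of (2) gives
$$r_1^{(k)}-\hat r_1=A\,u_1^{(k)}+B\,(u_1^{(k)})^2+O(\rho_1^{3k})$$
for a constant $A$ and $B=2\ell'''(\hat r_1)/(\rho_1-1)^3\ne0$. The first extrapolated coordinate therefore has error
$$O(\rho_K^t)+Bs_1^2\rho_1^{2(t-K+1)}\big(c_\infty(\rho_1^2)+o(1)\big),$$
and $c_\infty(\rho_1^2)\neq0$. The second coordinate has error $O(\rho_2^t)=o(\rho_1^{2t})$. So the ratio $\theta_1/\theta_2=\ell'(r_1)/\ell'(r_2)$, which rescaling preserves, has an error of exact order $\rho_1^{2t}$. ∎

For $K>S$, the matrix $U^\top U$ is singular and Massias et al. (2020) skip the extrapolation. In this example the term in $\rho_1^{2t}$ is parallel to the term in $\rho_1^t$, so minimizing $\|Uc\|$ cannot separate them.

## 4 Kernel extrapolation for generalized linear models

### 4.1 A computable error bound

The remedy is to make all tensor powers of the increments small.

**Definition 7 (Kernel dual extrapolation).** In Definition 5, replace $U^\top U$ by
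$$G_{kl}=\frac{\langle u^{(k)},u^{(l)}\rangle}{1-t^2\langle u^{(k)},u^{(l)}\rangle},\qquad k,l\in W.$$
For a minimizer $c$, set
$$\beta_{\rm ker}^{(t)}=\sum_kc_k\beta^{(k)},\qquad\theta^{(t)}_{\rm ker}=\vartheta(\beta^{(t)}_{\rm ker}),\qquad\mathcal E_t=(c^\top Gc)^{1/2}.$$
If $t\|u^{(k)}\|\ge1$ for some $k\in W$, return $\beta^{(t)}$ and $\vartheta(\beta^{(t)})$ instead.

We always take $K\le t-\sqrt t$, so the fallback occurs only finitely often. The matrix $G$ is the Gram matrix of the vectors $\phi(u^{(k)})$, where $\phi(u)=(t^{m-1}u^{\otimes m})_{m\ge1}$. Hence
$$\mathcal E_t=\min_{\mathbf 1^\top c=1}\Big\|\sum_kc_k\phi(u^{(k)})\Big\|.\tag{3}$$
Choosing weights in this way is the optimal recovery principle of Golomb and Weinberger (1959). Oates et al. (2025) use it to extrapolate in a discretization parameter.

**Lemma 8.** Let Assumption 2 hold, and let $h$ be analytic near $\hat\beta$. For large $t$,
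$$\Big\|\sum_kc_kh(\beta^{(k)})-h(\hat\beta)\Big\|\le C\mathcal E_t .$$
In particular, $\|\beta^{(t)}_{\rm ker}-\hat\beta\|$, $\|\theta^{(t)}_{\rm ker}-\hat\theta\|$ and the duality gap of this pair are $O(\mathcal E_t)$.

*Proof.* The map $\Phi-\mathrm{Id}$ has the invertible Jacobian $J-\mathrm{Id}$, and $X_{\mathcal S}$ has a left inverse. So $\beta^{(k-1)}$, and with it $\beta^{(k)}$, is an analytic function of $u^{(k)}$. This gives linear maps $\Psi_m$, with $\|\Psi_m\|\le C_1^m$, such that
$$h(\beta^{(k)})-h(\hat\beta)=\sum_{m\ge1}\Psi_m\,(u^{(k)})^{\otimes m}.$$
Sum against $c$ and apply Cauchy–Schwarz over $m$. For $t\ge2C_1$, the result has norm at most $(\sum_mC_1^{2m}t^{2-2m})^{1/2}\mathcal E_t\le2C_1\mathcal E_t$.

For the last claim, take $h=\mathrm{Id}$. The map $\vartheta$ and both objectives are Lipschitz near the solutions. ∎

The constant $C_1$ depends only on $S$, on $\|(J-\mathrm{Id})^{-1}\|$, on the norm of the left inverse, and on bounds for $\Phi$ and $h$ on a complex ball of given radius around $\hat\beta$. Section 5 uses this uniformity.

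### 4.2 Fixed window

**Theorem 9.** Under Assumption 2, for every fixed $K$,
$$\limsup_{t\to\infty}\|\theta^{(t)}_{\rm ker}-\hat\theta\|^{1/t}\le\limsup_{t\to\infty}\mathcal E_t^{1/t}\le\mu_K .$$

*Proof.* Fix $\mu\in(\mu_K,1)$, $\bar\rho\in(\mu_1,1)$ and $q\ge2$ with $\bar\rho^q<\mu$. Then $\beta^{(k)}-\hat\beta=O(\bar\rho^k)$.

Following Carleman (1932), let $\mathbf m_k$ list the monomials of degrees $1,\dots,q-1$ in $\beta^{(k)}-\hat\beta$. Taylor expansion gives
$$\mathbf m_{k+1}=T\mathbf m_k+O(\bar\rho^{qk}),$$
where $T$ is block triangular, with the symmetric powers of $J$ on its diagonal. Its eigenvalues have moduli $\rho^\alpha$, $1\le|\alpha|<q$.

Factor the characteristic polynomial of $T$ as $\chi_1\chi_2$, where $\chi_1$ collects the roots of modulus greater than $\mu_K$. Then $\chi_1$ is real, $\deg\chi_1<K$ and $\chi_1(1)\ne0$. Let $E$ be the shift on sequences. By Cayley–Hamilton, $\chi_2(E)\chi_1(E)\mathbf m_k=O(\bar\rho^{qk})$. All roots of $\chi_2$ have modulus less than $\mu$, and $\bar\rho^q<\mu$, so $\chi_1(E)\mathbf m_k=O(\mu^k)$.

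Test (3) with $c=\chi_1/\chi_1(1)$. For $m<q$, each entry of $(u^{(k)})^{\otimes m}$ is a fixed linear form in $\mathbf m_{k-1}$, up to $O(\bar\rho^{qk})$. The components of $\phi(u^{(k)})$ with $m\ge q$ have total norm $O(t^q\bar\rho^{qt})$. Hence $\mathcal E_t=O(t^q\mu^t)$, and Lemma 8 concludes. ∎

### 4.3 Growing window

**Theorem 10.** Under Assumption 2, with $K=t-\lceil\sqrt t\rceil$,
$$\limsup_{t\to\infty}\ t^{-1-1/S}\log\|\theta^{(t)}_{\rm ker}-\hat\theta\|\le-\Gamma(\rho).$$

The proof uses the volume argument behind the bound of Moret (1997) for GMRES. The same exponent occurs for Fredholm determinants of analytic contractions (Fried, 1986).

*Proof.* *An exact VAR in infinite dimension.* Fix $\rho_j<\kappa_j'<\kappa_j<1$. Choose complex affine coordinates $w$ centered at $\hat\beta$, in which $J$ is triangular with small off-diagonal entries. After a dilation, $\Phi$ is holomorphic near the closed unit polydisc and satisfies $|\Phi_j(w)|\le\kappa_j'\|w\|_\infty$ on it.

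For $w$ in the open polydisc, $\mathbf m(w)=(w^\alpha)_{\alpha\in\mathbb N^S\setminus\{0\}}$ is square summable. We have $\mathbf m(\Phi(w))=T\mathbf m(w)$, where row $\alpha$ of $T$ lists the Taylor coefficients of $\prod_j\Phi_j^{\alpha_j}$. By Parseval, this row has norm at most $\kappa'^\alpha$. So $T$ is $\operatorname{diag}(\kappa^\alpha)$ times a Hilbert–Schmidt operator, and its singular values satisfy $\sigma_i(T)\le C\mu_i(\kappa)$.

The operator $\mathrm{Id}-T$ is invertible. Otherwise the Fredholm alternative would give a holomorphic $h\ne0$ with $h\circ\Phi=h$ and $h(0)=0$. This is impossible because all orbits tend to $0$.

*Reduction to $T$.* Fix a late epoch $k_0$ whose iterate has coordinates $w_0$ in the open polydisc, and let $v=\mathbf m(w_0)$. Put $s=\lceil\sqrt t\rceil-k_0$. Let $\zeta(w)$ be $\phi$ applied to the dual increment from $\Phi^{\circ s}(w)$ to $\Phi^{\circ(s+1)}(w)$.

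This increment is exponentially small in $\sqrt t$. So for large $t$, the map $\zeta$ is holomorphic, bounded by $1$, and zero at the origin. By Parseval, $\zeta(w)=Z\mathbf m(w)$ with $\|Z\|\le1$. The vectors in (3) are then $ZT^iv$, $0\le i<K$, and
$$\mathcal E_t\le\min\{\|c(T)v\|:\ \deg c\le N,\ c(1)=1\},\qquad N=K-1 .$$
Complex coefficients are allowed here, since taking real parts in (3) does not increase the norm.

*Volumes.* The minimum is the distance from $v$ to the span of the vectors $(\mathrm{Id}-T)T^iv$, $i<N$. Let $V=\operatorname{vol}(v,\dots,T^{N-1}v)$, the square root of the Gram determinant. If $V=0$, these $N$ vectors span an invariant subspace and the distance is zero. Otherwise the distance is
$$\frac{\operatorname{vol}(v,Tv,\dots,T^Nv)}{\operatorname{vol}\big((\mathrm{Id}-T)T^iv:\ i<N\big)}\le\frac{\|v\|\,\sigma_1(T)\cdots\sigma_N(T)\,V}{\|(\mathrm{Id}-T)^{-1}\|^{-N}\,V}.$$
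Thus $\mathcal E_t\le C^t\mu_1(\kappa)\cdots\mu_{K-1}(\kappa)$. Apply (1) and Lemma 8, then let $\kappa\to\rho$. ∎

## 5 Lower bounds

A constant rule is exact on one problem, so a lower bound for all rules must involve at least two. We build two logistic regressions with the same labels, the same $\lambda$ and the same observed iterates. Any function of these data misses one of the two dual solutions by at least half their distance.

Call $\rho\in(0,1)^d$ *non-resonant* if, for some $C$,
$$|\log\rho^\alpha|\ge e^{-C|\alpha|}\quad\text{for all }\alpha\in\mathbb Z^d\setminus\{0\}.$$
By Borel–Cantelli, almost every $\rho$ is non-resonant. We fix such a $\rho$ and write $\mu_i=\rho^{\alpha_i}$. The $\mu_i$ are distinct, and $|\alpha_i|\le i$.

### 5.1 Twin problems

Let $\mathcal Z\subset[0,1]^d$ be a finite nonempty set of *probes*. Let $L$ be an integer and $\lambda=L|\mathcal Z|$. The *core design* has each $z\in\mathcal Z$ as a row once, and each $b_je_j$, $j\in[d]$, as a row $\lambda$ times.

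**Lemma 11.** There is an $L$ such that, for every $\mathcal Z$, one can choose $b$ with the following properties.

1. The $b_j$ and the entries of the solution $\hat\beta$ lie in $[1/C,C]$, and $J$ has eigenvalues $\rho_1,\dots,\rho_d$.
2. On the complex ball of radius $1/C$ around $\hat\beta$ there is a holomorphic map $\psi$, real on real points, with $\psi(\hat\beta)=0$, $\|D\psi-\mathrm{Id}\|\le1/2$ and $\psi\circ\Phi=\operatorname{diag}(\rho)\psi$.

The constants do not depend on $\mathcal Z$.

*Proof.* After division by $\lambda$, the objective is
$$\sum_j\ell(b_j\beta_j)+\|\beta\|_1+\frac1{L|\mathcal Z|}\sum_z\ell(z^\top\beta).$$
So $\Phi$ is within $O(1/L)$ of the diagonal map of Section 3, uniformly in $\mathcal Z$. This holds on a complex neighborhood of the point $b_j=b(\rho_j)$, $\beta_j=\log(b_j-1)/b_j$.

Consider the map $(b,\beta)\mapsto(\Phi(\beta)-\beta,\ \text{eigenvalues of }D\Phi(\beta))$. In the diagonal case it is a local diffeomorphism at this point, since the $\rho_j$ are distinct and less than $1$, and $(1-2/b)^2$ has nonzero derivative for $b>2$. For large $L$, the inverse function theorem gives part 1, with eigenvectors within $O(1/L)$ of the $e_j$.

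Part 2 is Poincaré's linearization theorem, whose proof is uniform in $\mathcal Z$. Choose $q$ with $(\max_j\rho_j)^q<\min_j\rho_j$. A polynomial change of variables $\psi_q$ linearizes $\Phi$ up to terms of order $q$. Its coefficients are uniformly bounded, because the divisors $\rho^\alpha-\rho_j$, $2\le|\alpha|<q$, are fixed and nonzero. Then $\operatorname{diag}(\rho)^{-k}\psi_q\circ\Phi^{\circ k}$ converges geometrically to $\psi$ on a ball of fixed radius. ∎

For a small fixed $r>0$, the set
$$\Omega=\{\beta\in\mathbb C^d:\ \operatorname{Re}\beta_j>0,\ |\beta_j^2-\hat\beta_j^2|<r\ \text{ for all }j\}$$
lies in this ball and stays away from the coordinate hyperplanes. Define $\Omega'$ likewise with $r/2$. Fix a small $\eta>0$ such that $\psi^{-1}$ maps $\{\|w\|_\infty\le2\eta\}$ into $\Omega'$. We start CD at $\psi^{-1}(\eta\mathbf 1)$, so that
$$\big(\psi(\beta^{(k)})/\eta\big)^{\alpha_i}=\mu_i^k.\tag{4}$$

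Write $g(\beta)=(\ell'(z^\top\beta))_{z\in\mathcal Z}$, $g_k=g(\beta^{(k)})$ and $\hat g=g(\hat\beta)$. The next lemma shows that, on a grid of probes, a relation that nearly holds for $g$ nearly holds for every analytic function.

**Lemma 12.** For each $m\ge1$ there is a set $\mathcal Z_m$ of $O(m^d)$ probes with the following property. Let $\Lambda$ be a linear combination either of evaluations at $m+1$ points of $\Omega'$, or of derivatives of order at most $m$ at $\hat\beta$. Then
$$\|\Lambda\|:=\sup\{|\Lambda(h)|:\ h\text{ holomorphic and }|h|\le1\text{ on }\Omega\}\le C^m\|\Lambda(g)\| .$$

*Proof.* *From $h$ to a polynomial.* View $h(\beta)/\beta_1$ as a function of $(\beta_1^2,\dots,\beta_d^2)$ on a polydisc. Interpolate it with degree $m$ in each variable, on the product grid generated by the points. In the derivative case, use the Taylor polynomial. By Cauchy's formula, all divided differences are at most $C^m$.

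Multiplying back by $\beta_1$ gives a polynomial $R=\sum R_\alpha\beta^\alpha$ with $\Lambda(R)=\Lambda(h)$ and $\sum|R_\alpha|\le C^m$. Its monomials have odd degree at most $2dm+1$.

*From the polynomial to the probes.* Write $\ell'(x)=-\frac12+\frac12\tanh\frac x2=\sum_i\tau_ix^i$. The series of $\tanh$ gives $|\tau_i|\le1$ for all $i$, and $|\tau_i|\ge4^{-i}$ for odd $i$. Fix $\varepsilon\in(0,1]$ such that $\varepsilon\|\beta\|_1\le\frac12(4e)^{-d}$ on $\Omega$, whatever the probes. For $M\ge2dm+1$, take
$$\mathcal Z_m=\varepsilon\,\{0,\tfrac1M,\dots,1\}^d .$$
Choose weights $a$ on this grid such that, for $\alpha\in\{0,\dots,M\}^d$,
$$\sum_za_z(z/\varepsilon)^\alpha=\frac{\alpha!\,R_\alpha}{|\alpha|!\,\tau_{|\alpha|}\,\varepsilon^{|\alpha|}},$$
where the right-hand side is read as $0$ when $R_\alpha=0$.

Each Lagrange polynomial for the nodes $i/M$ has coefficients of absolute sum at most $2^MM^M/(i!(M-i)!)\le(4e)^M$. Hence $\|a\|_1\le(4e)^{dM}C^m$, with $C$ independent of $M$. By construction, $R$ is the Taylor polynomial of degree $M$ of $a^\top g$ at the origin. Therefore, on $\Omega$,
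$$|a^\top g-R|\le\|a\|_1\big(\tfrac12(4e)^{-d}\big)^M\le2^{-M}C^m .$$
Take $M$ to be a large enough multiple of $m$ that this is at most $1/2$. Then $|\Lambda(h)|\le\|a\|_1\|\Lambda(g)\|+\|\Lambda\|/2$. Taking the supremum over $h$ concludes. ∎

We now hide a perturbation orthogonal to the observed gradients, as in the lower bounds of Nemirovski and Yudin (1983). It is carried by two features whose coefficients have already converged.

Let $\rho_0\in(0,1)$, $b_0=b(\rho_0)$ and $\beta_*=\log(b_0-1)/b_0$. Append two features to the core, through the rows $b_0e_{d+1}$ and $b_0e_{d+2}$, each repeated $\lambda$ times. Call the resulting design $X$. Its Jacobian has the additional eigenvalues $\rho_0,\rho_0$, and
$$\bar\beta^{(k)}=(\beta^{(k)},\beta_*,\beta_*)$$
is a CD trajectory for it. For $a\in\mathbb R^{\mathcal Z}$, the *twin* $X^a$ replaces each probe row $(z,0,0)$ by $(z,a_z,-a_z)$.

For small $a$, both problems satisfy Assumption 2, with bounded condition numbers and coefficients bounded away from zero. Any number of inactive features can be added, since a column with $\|x\|_1<\lambda$ is never selected.

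**Lemma 13.** Let $\|a\|\le1$, and let $\hat\theta^a$ be the dual solution of the twin.

1. $X^a\bar\beta^{(k)}=X\bar\beta^{(k)}$ for all $k$.
2. An epoch of the twin started at $\bar\beta^{(k-1)}$ ends within $C|a^\top g_k|$ of $\bar\beta^{(k)}$.
3. $\|\hat\theta^a-\hat\theta\|\ge|a^\top\hat g|/(C\lambda^{3/2})$.

*Proof.* The two designs give the same fit whenever the last two coefficients are equal. This proves part 1, and shows that the first $d$ updates of the epoch coincide.

After these updates, the partial derivatives of the twin's loss in the last two coordinates are $-\lambda\pm a^\top g_k$. A positive coefficient with partial derivative $-\lambda$ does not move, and the updates are Lipschitz. This proves part 2.

The last two columns of $X^a$ have inner products $1\mp a^\top\hat g/\lambda$ with $\hat\theta$, and at most $1$ with $\hat\theta^a$. Their norms are $O(\sqrt\lambda)$, which gives part 3. ∎

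### 5.2 Fixed window

**Theorem 14.** Let $K\ge1$, and let $\rho$ be non-resonant with $\min_j\rho_j\ge\mu_K$. There is a sparse logistic regression, with design $X$ and starting point $\bar\beta^{(0)}$, whose product spectrum begins with $\mu_0,\dots,\mu_K$ and which has the following property. For every large $t$, there are a design $X+O(t^{-2})$ and a starting point $\bar\beta^{(0)}+O(1/t)$ such that:

1. the two runs of CD have identical primal and dual iterates at epochs $t-K,\dots,t$;
2. the two dual solutions are at distance at least $\mu_K^t/(Ct^2)$;
3. kernel extrapolation has error at most $\mu_K^{t-o(t)}$ on both problems.

The condition on $\min_j\rho_j$ costs nothing. Smaller eigenvalues do not affect $\mu_1,\dots,\mu_K$, and they can be added as decoupled features.

*Proof.* Take $\mathcal Z=\mathcal Z_K$ and $\rho_0=\mu_K$. The two new eigenvalues leave $\mu_0,\dots,\mu_K$ unchanged.

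*The hidden direction.* Expand $g(\psi^{-1}(\eta w))=\sum_iv_iw^{\alpha_i}$. Then $v_0=\hat g$, $\sum_i\|v_i\|<\infty$, and $g_k=\sum_iv_i\mu_i^k$ by (4).

The vectors $v_0,\dots,v_K$ are independent. Indeed, a linear relation between them reads $\Lambda(g)=0$ for a combination $\Lambda$ of derivatives of order at most $K$ at $\hat\beta$. Lemma 12 gives $\Lambda=0$. Applying $\Lambda$ to the functions $\psi^{\alpha_i}$ shows that the relation is trivial.

For $\xi\in\mathbb R^{K+1}$ with $\xi_0=1$, define $a\in\operatorname{Span}(v_0,\dots,v_K)$ by
$$a^\top v_i=t^{-2}\xi_i(\mu_K/\mu_i)^t,\qquad0\le i\le K.$$
Then $\|a\|\le Ct^{-2}\|\xi\|$, and
$$t^2a^\top g_k=\mu_K^t\sum_{i=0}^K\xi_i\mu_i^{k-t}+O(\mu_{K+1}^k\|\xi\|).$$
Impose $a^\top g_k=0$ for $k\in W$. After division by $t^{-2}\mu_K^t$, this linear system in $\xi_1,\dots,\xi_K$ converges to an invertible Vandermonde system. It thus has a bounded solution for large $t$, and
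$$\|a\|\le Ct^{-2},\qquad a^\top\hat g=t^{-2}\mu_K^t,\qquad|a^\top g_k|\le Ct^{-2}\mu_K^k\quad(k\le t).\tag{5}$$
Lemma 13 gives part 2. It also shows that $\bar\beta^{(t-K)},\dots,\bar\beta^{(t)}$ is a piece of trajectory of the twin.

*The starting point.* We extend this piece backwards. The twin's epoch map $\Phi_a$ is analytic in $(\beta,a)$. At $a=0$ and at the solution $\bar\beta^{(\infty)}$, its Jacobian is diagonalizable with eigenvalues at least $\mu_K$. In a norm adapted to the eigenbasis, its local inverse therefore satisfies
$$\|D\Phi_a^{-1}(\beta)\|\le\mu_K^{-1}\big(1+C\|a\|+C\|\beta-\bar\beta^{(\infty)}\|\big)$$
on a fixed ball. We take $\eta$ small enough that the trajectory $\bar\beta^{(k)}$ lies well inside this ball.

Set $\tilde\beta^{(t)}=\bar\beta^{(t)}$, $\tilde\beta^{(k-1)}=\Phi_a^{-1}(\tilde\beta^{(k)})$ and $\Delta_k=\mu_K^{-k}\|\tilde\beta^{(k)}-\bar\beta^{(k)}\|$. As long as $\Delta_k\le\eta$, Lemma 13 and (5) give
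$$\Delta_{k-1}\le(1+Ct^{-2}+C\mu_1^k)(\Delta_k+Ct^{-2}).$$
The product of the first factors over $k\le t$ is bounded, and $\Delta_t=0$. By backward induction, $\Delta_k=O(1/t)$ for all $k\le t$. All coefficients stay positive, so $\tilde\beta^{(k)}$ is a CD trajectory of the twin. This proves part 1.

*Attainment.* Both runs have the same $\mathcal E_t$, which Theorem 9 bounds. The constant of Lemma 8 is uniform as $a\to0$. This proves part 3. ∎

Suppose, for instance, that the $d$ eigenvalues are close to a common value $\bar\rho$. There are $\binom{d+q-1}{d}$ exponents $\alpha$ with $|\alpha|<q$. A rate close to $\bar\rho^{\,q}$ is therefore attainable exactly when $K\ge\binom{d+q-1}{d}$. Squaring the error takes $d+1$ increments, and cubing it takes $(d+1)(d+2)/2$. For a Lasso with $d$ active features, $d+1$ increments already give the exact solution.

### 5.3 Whole trajectory

**Theorem 15.** Let $\rho\in(0,1)^d$ be non-resonant. For every large $t$, there are two sparse logistic regressions with $d+2$ features and $O(t^d)$ samples, with the same labels, $\lambda$ and starting point, such that:

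1. their primal and dual iterates are identical at epochs $0,\dots,t$, during which only $d$ coefficients move, under an epoch map with eigenvalues $\rho_1,\dots,\rho_d$;
2. their dual solutions are at distance at least
$$C^{-t}\mu_1\cdots\mu_t=\exp\big(-(\Gamma(\rho)+o(1))\,t^{1+1/d}\big);$$
3. kernel extrapolation with $K=t-\lceil\sqrt t\rceil$ has error at most $\exp(-(\Gamma(\rho)-o(1))t^{1+1/d})$ on both.

*Proof.* Take $\mathcal Z=\mathcal Z_t$ and $\rho_0=1/2$.

*A function vanishing on the trajectory.* For $0\le i\le t$, let $q_i=\prod_{0\le j\le t,\,j\ne i}(\mu_i-\mu_j)^{-1}$, and set
$$Q=\sum_{i=0}^tq_i\mu_i^{-1}(\psi/\eta)^{\alpha_i}.$$
By (4), $Q(\beta^{(k)})=\sum_iq_i\mu_i^{k-1}$. This is a divided difference of order $t$ of $x^{k-1}$, so it vanishes for $k\in[t]$. On the other hand, $Q(\hat\beta)=q_0\ge1$.

To bound $Q$, write
$$|q_i|^{-1}=\prod_{j\ne i}\max(\mu_i,\mu_j)\ \prod_{j\ne i}\big(1-e^{-|\log(\mu_i/\mu_j)|}\big).$$
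The first product is at least $\mu_1\cdots\mu_t$. In the second, each factor with $|\log(\mu_i/\mu_j)|\ge1$ is at least $1/2$.

By (1), $|\alpha_j|=O(t^{1/d})$ for $j\le t$. Once the last $d-1$ entries of $\alpha_j$ are fixed, the condition $|\log(\mu_i/\mu_j)|<1$ leaves $O(1)$ choices for the first entry. So only $O(t^{1-1/d})$ factors remain. By non-resonance, each is at least $\exp(-Ct^{1/d})$. The second product is therefore at least $C^{-t}$, and
$$\sup_\Omega|Q|\le C^t/(\mu_1\cdots\mu_t).$$

*The hidden direction.* For any $c\in\mathbb R^t$, let $\Lambda(h)=h(\hat\beta)-\sum_{k=1}^tc_kh(\beta^{(k)})$. Then $\Lambda(Q)\ge1$, so $\|\Lambda\|\ge1/\sup_\Omega|Q|$. Lemma 12 yields
$$\operatorname{dist}\big(\hat g,\operatorname{Span}(g_1,\dots,g_t)\big)\ge C^{-t}\mu_1\cdots\mu_t.\tag{6}$$
Let $a$ have norm $1/t$ and point along the component of $\hat g$ orthogonal to this span. Since $\lambda=O(t^d)$, Lemma 13 gives parts 1 and 2.

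*Attainment.* The observed increments are those of the core. Apply the proof of Theorem 10 to the core in the coordinates $w=\psi/(2\eta)$. There $k_0=0$, $w_0=\mathbf 1/2$ and $T=\operatorname{diag}(\mu_i)_{i\ge1}$, none of which depends on $t$. Since $\|X\|$ is polynomial in $t$, the map $\zeta$ is still bounded by $1$. Hence $\mathcal E_t\le C^t\mu_1\cdots\mu_{K-1}$.

On both problems, the constant of Lemma 8 for $h=\mathrm{Id}$ is bounded, and the Lipschitz constant of $\vartheta$ is polynomial in $t$. Part 3 follows from (1). ∎

**Remark 16.** Massias et al. (2020, Section 6.2) also try optimizing the dual objective over the span of past residuals. Inequality (6) bounds the accuracy of every method of this kind on the core problem itself, where $S=d$. Conversely, Lemma 8 with $h(\beta)=\nabla F(X\beta)$ shows that this span contains a point achieving the bound of Theorem 10. For such methods, the exponent $1+1/S$ and the constant $\Gamma$ are therefore both exact.

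For arbitrary rules, Theorem 15 is sharp in terms of the $d$ moving coefficients, but it uses two more active features. In terms of the support size $S\ge3$ alone, we only place the worst-case exponent between $1+1/S$ and $1+1/(S-2)$.

## Conclusion

The accuracy of dual extrapolation for sparse GLMs is governed by the products of the VAR eigenvalues. A window of $K$ increments allows the rate $\mu_K$, and the whole trajectory allows the error $\mu_1\cdots\mu_t$, up to lower-order factors. Kernel extrapolation attains both, and logistic regression shows that neither can be improved.

The lower bounds concern warm-started runs and rules that only read the iterates. They do not cover methods that feed the extrapolated point back into the solver. The upper bounds are asymptotic and assume exact arithmetic. The matrix $G$ becomes ill-conditioned, and we have not evaluated the method in floating point.
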